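# Privacy Amplification via Desynchronized Check-Ins

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sliding-window version of random check-ins, clients wake up in a known order, each picks one of the next $m$ time slots, and the server fills every empty slot with a dummy update. For $\varepsilon_0$-DP local randomizers and fixed $m$, the resulting central guarantee is linear in $\varepsilon_0$. We ask what happens if the server skips the empty slots and releases its updates without timestamps. We show that privacy then improves by a polynomial factor. Even for $m=1$, when no two clients ever change places and each only tosses a coin to decide whether to take part, the central parameter for small $\varepsilon_0$ is $\Theta(\varepsilon_0^{3/2}\log^{3/4}(1/\delta))$. We then determine the best guarantee available to any protocol that serves clients in their given order with constant overhead. It is $\Theta(\varepsilon_0^2\log(1/\delta))$, and a nested form of check-ins attains it without dropping a client. These two upper bounds hold for fully adaptive randomizers, including Gaussian ones. For $K$ passes of DP-SGD in a fixed public order, they reduce the required noise from order $K^{1/2}$ to $\tilde O(K^{1/3})$ and $\tilde O(K^{1/4})$.

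## 1 Introduction

Differentially private (DP) training relies on privacy amplification: an adversary who does not know when a record was used learns less about it. Subsampling and shuffling create this uncertainty, but they require control over client participation that a cross-device federated system lacks. Balle, Kairouz, McMahan, Thakkar and Thakurta [3] introduced *random check-ins* to avoid this requirement. In their sliding-window protocol, client $j$ is available during slots $j,\dots,j+m-1$ and picks one of them at random. For $\varepsilon_0\le 1$, this turns $\varepsilon_0$-DP local reports into a central guarantee $\varepsilon=O(\varepsilon_0\sqrt{\log(1/\delta)/m})$. The gain is paid for with availability, and it disappears when clients cannot wait.

That protocol performs a dummy update whenever a slot is empty. The dummies hide which slots were empty, and their cost is accounted for in [3] as a loss of accuracy. They also have a second effect. They keep update number $i$ aligned with slot number $i$, so the adversary knows which $m$ updates to inspect for any given client. This suggests a question.

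> *Would the sliding-window protocol be more private without its dummy updates? More generally, how much amplification is possible if clients are never reordered?*

Without dummies, every empty slot shifts all later clients by one position, so a client's position drifts like a random walk. This does not give each of $n$ clients a window of $\sqrt n$ positions. Differential privacy lets the adversary choose the other clients' data, and their reports can be used to track the drift. In an adaptive protocol, later clients can even repeat what they believe the target reported. We show that the drift nevertheless provides an effective window of about $1/(\varepsilon_0\sqrt{\log(1/\delta)})$ positions, and no more.

**Contributions.**

1. We analyze check-ins with a single slot, check-in probability $p$, and no dummies in empty slots. For small $\varepsilon_0$, the central parameter is of order $p(1-p)^{-1/4}\varepsilon_0^{3/2}\log^{3/4}(1/\delta)$. Our upper and lower bounds match in all three parameters (Theorems 3.1 and 3.3).
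2. For windows of size $m\ge3$, we show that skipping empty slots replaces $m$ by $m+1/(\varepsilon_0\sqrt{\log(1/\delta)})$ in the bound of [3] (Theorem 4.1). No analysis of the protocol with dummies can achieve this (Proposition 3.4).
3. We give a protocol that serves every client in order, uses an arbitrarily small constant fraction of dummies, and achieves $O(\varepsilon_0^2\log(1/\delta))$ (Theorem 4.2). We prove that no data-independent in-order schedule with constant overhead does better (Theorem 5.1).

**Related work.** Subsampling at rate $p$ gives $\log(1+p(e^{\varepsilon_0}-1))$, which is tight for general mechanisms [1]. Since [3], the analysis of shuffling [10] has been made asymptotically optimal [11], and check-ins have been studied with a shuffler [17] and in the form of random allocation [14]. Amplification is also known for several weakened shufflers [2, 15]. These results hide a record by omitting it, by exchanging it with other records, or by placing it independently of them. For a fixed window and sampling rate, their bounds are at least linear in $\varepsilon_0$. Feldman, McMillan and Talwar [12] use random numbers of dummies to mask batch sizes and preserve an existing amplification. Amplification by iteration [13] allows a fixed order, but it needs contractive updates and hidden intermediate models. We know of no earlier result that obtains superlinear amplification from an order-preserving schedule.

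The closest ideas come from outside privacy. Random delays are a classical defense against side-channel attacks, and Coron and Kizhvatov [5] proposed correlating them to increase their spread. Durvaux et al. [7] removed such delays with hidden Markov models, and watermark codes [6] resynchronize channels with insertions and deletions. Our lower bounds are resynchronization attacks in this spirit. The multiscale offsets of Section 4.2 are inspired by unpredictable paths [4, 16]. Lemma A.1 is a sub-Gaussian variant of a standard martingale moment inequality (see [18]).

## 2 Background and Problem Formulation

**Differential Privacy.** Distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(S)\le e^\varepsilon Q(S)+\delta$ and $Q(S)\le e^\varepsilon P(S)+\delta$ for all events $S$. An algorithm is $(\varepsilon,\delta)$-DP [8] if its outputs are $(\varepsilon,\delta)$-close on any two datasets that differ by replacing one record. Throughout, $\varepsilon_0\le1$, $\delta\le1/100$, and
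$$\lambda=\log(1/\delta).$$
The letters $c,C$ denote sufficiently small and sufficiently large absolute constants.

The data domain contains a dummy record $\bot$. Adaptive local randomizers $\mathcal A^{(i)}(y_{1:i-1},d)$ are *$\varepsilon_0$-regular* if one of the following holds for every $i$ and every history:

* $\mathcal A^{(i)}$ is $\varepsilon_0$-DP in $d$.
* $\mathcal A^{(i)}$ outputs $\mathcal N(g_i(y_{1:i-1},d),\varepsilon_0^{-2}I)$, where $\|g_i\|_2\le1$ and $g_i(\cdot,\bot)=0$.

The second case is DP-SGD with clipping and noise multiplier $1/\varepsilon_0$. A record may include its owner's identity.

**Problem Setup.** Client $j\in[n]$ holds $d_j$. A *schedule* is a random word $J_1J_2\cdots$ over $[n]\cup\{\bot\}$ whose law does not depend on the data. The $i$-th update is $y_i\sim\mathcal A^{(i)}(y_{1:i-1},d_{J_i})$, with $d_\bot=\bot$. A client who occurs in the word is *served*. The schedule is *in-order* if clients occur at most once and in increasing order.

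As in [3], the server is trusted, clients follow the protocol, and communication with the server cannot be observed. The adversary knows the order of the clients and sees the entire list of updates, including its length. It does not see the wall-clock times of the updates. This assumption is essential. It holds, for example, when all intermediate models are published after training.

## 3 Distributed Learning without Dummy Updates

### 3.1 Check-Ins that Skip Empty Slots

A client near either end of the line can be located by counting from that end. We therefore let the server simulate $v$ *virtual clients*, holding $\bot$, at each end.

> **Algorithm 1:** $\mathcal A_{skip}(m,p,v)$
>
> *Client $j\in\{1-v,\dots,n+v\}$.* With probability $p$, check in at a uniformly random slot of $\{j,\dots,j+m-1\}$.
>
> *Server.* Visit the slots in order. If a slot is empty, do nothing. Otherwise, obtain the next update from a uniformly random client checked in there.

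Apart from the treatment of the two ends, the protocol $\mathcal A_{sldw}$ of [3] differs only by performing a dummy update in each empty slot. In this section we take $m=1$, so nobody waits and the schedule is in-order.

### 3.2 Privacy Analysis

**Theorem 3.1 (Amplification via skipping).** *Let $p\in(0,1)$, $\varepsilon_0\le c\sqrt{1-p}\,\lambda^{-3/2}$ and $v\ge1/(p\varepsilon_0^2)$. For any $\varepsilon_0$-regular randomizers, $\mathcal A_{skip}(1,p,v)$ is $(\varepsilon,\delta)$-DP with*
$$\varepsilon=C\,\frac{p}{(1-p)^{1/4}}\,\varepsilon_0^{3/2}\lambda^{3/4}.$$

**Remark 1.** At the largest permitted $\varepsilon_0$, the bound is of order $p\varepsilon_0$, the subsampling rate. Below that value, the improvement grows without limit. For example, if one client in a hundred abstains, the subsampling bound improves $\varepsilon_0$ by about one percent. Theorem 3.1 improves it by a factor of order $\varepsilon_0^{-1/2}$ at fixed $\delta$.

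**Remark 2.** With the smallest permitted $v$, the virtual clients contribute $O(\varepsilon_0^{-2})$ updates in expectation, independently of $n$. If $v=0$, the same proof protects every client at distance at least $1/(p\varepsilon_0^2)$ from both ends.

Small values of $\varepsilon_0$ arise when the data is used many times.

**Corollary 3.2 (Multiple passes).** *Let $\varepsilon<1$. Run $K$ passes of $\mathcal A_{skip}(1,1/2,v)$ in the same public order, with fresh coins and Gaussian randomizers. A noise multiplier $1/\varepsilon_0=\tilde O(K^{1/3}\varepsilon^{-2/3})$, with $v\ge2/\varepsilon_0^2$, suffices for $(\varepsilon,\delta)$-DP. Here $\tilde O$ hides powers of $\log(K/\delta)$.*

With a dummy in every empty slot, the adversary can sum the target's $K$ known positions. Constant $\varepsilon$ then requires noise of order $\sqrt K$.

**Comparison to Existing Techniques.** Table 1 summarizes the results.

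| Schedule | Reorders clients | Central $\varepsilon$ |
|---|---|---|
| One slot, dummies in empty slots (Prop. 3.4) | no | $\Theta(\varepsilon_0)$ |
| One slot, empty slots skipped (Thms. 3.1, 3.3) | no | $\Theta(\varepsilon_0^{3/2}\lambda^{3/4})$ |
| Best in-order schedule (Thms. 4.2, 5.1) | no | $\Theta(\varepsilon_0^{2}\lambda)$ |
| Window $m\ge\lambda$, dummies ([3], Prop. 3.4) | yes | $\Theta(\varepsilon_0\sqrt{\lambda/m})$ |
| Window $m\ge3$, skipping (Thm. 4.1) | yes | $O(\min\{\varepsilon_0\sqrt{\lambda/m},\ \varepsilon_0^{3/2}\lambda^{3/4}\})$ |

*Table 1: Worst case over $\varepsilon_0$-DP randomizers, with constant participation rate and overhead, in the parameter ranges of the cited statements.*

**Proof Sketch for Theorem 3.1.** A stretch of $T\approx1/(\varepsilon_0^2\lambda)$ updates has likelihood ratio close to one against pure noise, except with probability $\delta$. Over such a stretch, positions drift by $w\approx\sqrt{(1-p)T}$. We show that the target is protected as if she had a window of size $w$, which gives $p\varepsilon_0\sqrt{\lambda/w}$.

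Pair the clients to the left of the target with those to her right, and reveal how many members of each pair checked in. This fixes the location and length of the stretch. Each pair with exactly one participant still moves the target by a fair coin.

The difficulty is that later clients may relay her report. A client $k$ updates later knows her position only to within $\sqrt{(1-p)k}$, so what that client can relay is already amplified. An induction over the pairs shows that all relayed information together is of the same order as the direct leakage. Full proofs are in Appendix A.

### 3.3 Tightness

**Theorem 3.3 (Lower bound for skipping).** *Let $p\in(0,1)$, $\varepsilon_0\le c\sqrt{1-p}\,\lambda^{-3/2}$ and $\delta\le(p\varepsilon_0)^5$. For every $v$ and all sufficiently large $n$, there are $\varepsilon_0$-DP randomizers such that $\mathcal A_{skip}(1,p,v)$ is $(\varepsilon,\delta)$-DP only if*
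$$\varepsilon\ge c\,\frac{p}{(1-p)^{1/4}}\,\varepsilon_0^{3/2}\lambda^{3/4}.$$

Thus more padding does not help. The attack begins by running one-dimensional private SGD on an absolute-value loss, which makes the model track the identity of the current client.

**Proposition 3.4 (Lower bound with dummies).** *Consider $\mathcal A_{sldw}$ with window $m$, check-in probability $p$ and $n\ge2m$. If $\delta\le c(p\varepsilon_0/m)^3$, there are $\varepsilon_0$-DP randomizers for which it is $(\varepsilon,\delta)$-DP only if $\varepsilon\ge c\,p\,\varepsilon_0\min\{1,\sqrt{\lambda/m}\}$.*

## 4 Variations: Sliding Windows, and Nested Check-Ins

### 4.1 Skipping with a Sliding Window

With a longer window, nobody needs to abstain. Collisions and empty slots already produce the drift.

**Theorem 4.1 (Amplification via skipping with sliding windows).** *Let $m\ge3$ and $v\ge m+\varepsilon_0^{-2}$. For any adaptive $\varepsilon_0$-DP randomizers, $\mathcal A_{skip}(m,1,v)$ is $(\varepsilon,\delta)$-DP with*
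$$\varepsilon=C\varepsilon_0\sqrt{\frac{\lambda}{m+1/(\varepsilon_0\sqrt\lambda)}}.$$

Up to a constant factor, this is never worse than [3, Theorem 4.3].

### 4.2 Nested Check-Ins

Dummies improve privacy when they are placed in bursts of many different sizes. In the next protocol, each dyadic group of consecutive clients checks in as a unit, at a random offset within a slightly longer window.

> **Algorithm 2:** $\mathcal A_{nest}(\gamma,L)$, for $\gamma\in(0,1]$
>
> Cut the line into blocks of $B=2^L$ clients, completing the last block with virtual clients. Let $u_l=\lceil\frac\gamma4\,2^{l}\,2^{(l-L)/2}\rceil$.
>
> The word of a single client is that client. For $1\le l\le L$, the word of a dyadic group of $2^l$ clients is
> $$\bot^{I}\ (\text{word of first half})\ (\text{word of second half})\ \bot^{u_l-1-I},$$
> where $I$ is drawn independently and uniformly from $\{0,\dots,u_l-1\}$. The schedule is the concatenation of the words of the blocks.

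The server can perform the dummy updates between arrivals, storing only $L$ offsets and a counter. Every client is served in turn and sees the current model.

**Theorem 4.2 (Amplification via nested check-ins).** *If $\varepsilon_0^2\lambda\le c\gamma$, there is an $L$ such that $\mathcal A_{nest}(\gamma,L)$ performs at most $\gamma n+\varepsilon_0^{-2}$ dummy updates and, for any $\varepsilon_0$-regular randomizers, is $(C\varepsilon_0^2\lambda/\gamma,\ \delta)$-DP.*

**Remark 3.** For constant $\gamma$, the noise multiplier in Corollary 3.2 becomes $\tilde O(K^{1/4}\varepsilon^{-1/2})$.

## 5 Limits of In-Order Amplification

The next result allows arbitrary correlations between omissions and dummies, and bursts of any length.

**Theorem 5.1 (Lower bound for in-order schedules).** *Let $\varepsilon_0\lambda\le1$, $\delta\le c\varepsilon_0^{16}$ and $n\ge C\varepsilon_0^{-2}$. Consider any in-order schedule that, in expectation, serves at least $n/2$ clients and performs at most $2n$ dummy updates. There are non-adaptive $\varepsilon_0$-DP randomizers for which the resulting protocol is $(\varepsilon,\delta)$-DP only if $\varepsilon\ge c\,\varepsilon_0^2\lambda$.*

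In this range, Theorem 4.2 with constant $\gamma$ is therefore optimal in both $\varepsilon_0$ and $\delta$. In particular, a guarantee that tends to zero as $n$ grows, like that of shuffling, requires reordering.

## 6 Conclusion

Uncertainty about a client's position amplifies privacy even when the order of the clients is public. The exponent of $\varepsilon_0$ is $1$ when updates stay aligned with time slots, $3/2$ when empty slots are skipped, and $2$ for the best in-order schedule.

These results concern small $\varepsilon_0$. Our constants are large, and we claim no numerical improvement at the parameters of current deployments. A numerical accountant would show where the gain begins. It also remains open whether Theorem 4.1 is tight for every $m$, and how much of the effect survives when noisy timestamps are visible.

## Appendix A: Omitted Results and Proofs

Let $q$ be the smallest even integer with $2^{-q}\le\delta/8$, so that $\lambda\le q\le3\lambda$. Put
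$$\kappa=120\,q\,\varepsilon_0^2,\qquad T_0=1/(1000\kappa).$$
The datasets $D,D'$ differ at the *target* $j^*$. To *reveal* part of the schedule's randomness means to condition on it. If the outputs are $(\varepsilon,\delta')$-close for all revealed values outside a set of probability $\delta''$, then they are $(\varepsilon,\delta'+\delta'')$-close.

Norms $\|\cdot\|_r$ of functions of the updates are taken under the *reference law*, in which every update is a dummy. Let $1+\zeta_t(d)$ be the density of $\mathcal A^{(t)}(y_{1:t-1},d)$ with respect to $\mathcal A^{(t)}(y_{1:t-1},\bot)$, evaluated at $y_t$.

Suppose $\kappa\le1$. Given $y_{1:t-1}$, the variable $\zeta_t(d)$ has mean zero and $L^r$ norm at most $2\varepsilon_0\sqrt r$ for $2\le r\le q$. For pure DP this follows from $|\zeta_t|\le e^{\varepsilon_0}-1$. In the Gaussian case, $\zeta_t=e^{\mu G-\mu^2/2}-1$ with $G$ standard normal and $0\le\mu\le\varepsilon_0$. Gaussian hypercontractivity bounds its squared $L^r$ norm by $e^{(r-1)\mu^2}-1\le2r\varepsilon_0^2$.

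**Lemma A.1.** *Let $\kappa\le1$, and let $M,H_1,\dots,H_N$ be functions of $y_{1:t-1}$. For any records $x_1,\dots,x_N$,*
$$\Big\|M+\sum_iH_i\zeta_t(x_i)\Big\|_q^2\le\|M\|_q^2+\kappa\Big(\sum_i\|H_i\|_q\Big)^2.$$

*Proof.* Condition on $y_{1:t-1}$. Let $\eta=\sum_iH_i\zeta_t(x_i)$, let $\eta'$ be an independent copy, and put $b=2\varepsilon_0\sum_i|H_i|$. By Jensen's inequality and symmetry,
$$\mathbb E(M+\eta)^q\le\mathbb E(M+\eta-\eta')^q\le M^q+\sum_{k=1}^{q/2}\binom q{2k}M^{q-2k}(8kb^2)^k.$$
Moreover,
$$\binom q{2k}(8k)^k\le\Big(\frac{eq}{2k}\Big)^{2k}(8k)^k=(4e^2q)^k\Big(\frac q{2k}\Big)^k\le(30q)^k\binom{q/2}k.$$
Hence the conditional moment is at most $(M^2+30qb^2)^{q/2}$. Take expectations and apply the triangle inequality in $L^{q/2}$, and then in $L^q$. ∎

**Definition A.2.** A schedule is *layered* around $j^*$ if it has the form
$$U_L\cdots U_1\,W\,V_1\cdots V_L$$
and the following conditions hold:

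* The core $W$ and the layers $(U_l,V_l)$ are mutually independent.
* The lengths $|W|$ and $b_l=|U_l|+|V_l|$ are deterministic.
* The target can occur only as the last letter of $W$. We write $\pi$ for the probability that she does.

For $k\le l$, let $r_{k,l}$ be the Euclidean norm of the probability mass function of $|V_{k+1}|+\dots+|V_l|$. Adding independent summands cannot increase this norm.

**Lemma A.3.** *Consider $\varepsilon_0$-regular randomizers and a layered schedule of length $1\le T\le1/(100\kappa)$, possibly preceded and followed by fixed words that do not contain $j^*$. There are numbers $a_0,\dots,a_L\ge0$ such that the outputs on $D$ and $D'$ are $(10a_L,\delta/8)$-close and, for every $l$,*
$$a_l^2\le13\kappa\Big(\pi^2r_{0,l}^2+\min\Big\{\sum_{k<l}b_{k+1}a_k^2,\ \Big(\sum_{k<l}b_{k+1}r_{k,l}\,a_k\Big)^2\Big\}\Big).\tag{1}$$

*Proof.* The updates of the prefix have the same law on both datasets, so we condition on them. The updates of the suffix are post-processing. We may therefore discard both words.

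For a fixed schedule, the first $t$ updates on $D$ have density $Z_t=\prod_{s\le t}(1+\zeta_s(d_{J_s}))$. Define $Z_t'$ likewise for $D'$, and let $\Delta_t=Z'_t-Z_t$. Since $Z_t=Z_{t-1}+Z_{t-1}\zeta_t(d_{J_t})$, Lemma A.1 gives
$$\|Z_t\|_q^2\le(1+\kappa)^t\le e^{1/100},\qquad\|Z_t-1\|_q^2\le(1+\kappa)^t-1\le1/64.\tag{2}$$
The same bounds hold for $Z'_t$.

Let $\mathcal F_l$ be generated by layers $l+1,\dots,L$, and let $e_l=T-\sum_{k>l}|V_k|$. Then $\mathcal F_l$ determines $e_l$ and all letters after position $e_l$. Write $\mathbb E_J$ for the average over the schedule with the updates held fixed. Define $a_l$ as the maximum of $\|\mathbb E_J[\Delta_t\mid F]\|_q$ over $t\le T$ and atoms $F$ of $\mathcal F_l$.

Fix such an atom. The increment $\Delta_t-\Delta_{t-1}$ equals $Z_{t-1}(\zeta_t(d'_{j^*})-\zeta_t(d_{j^*}))$ if $J_t=j^*$. It equals $\Delta_{t-1}\zeta_t(d_{J_t})$ if $t>e_0$, and it vanishes otherwise. Its average over $F$ thus has the form $\sum_iH_i\zeta_t(x_i)$. We bound $\sum_i\|H_i\|_q$ in three parts.

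* The event $J_t=j^*$ contributes at most $2e^{1/200}\pi\Pr(e_0=t\mid F)$, by (2).
* If $t>e_l$, then $J_t$ is constant on $F$. The contribution is $\|\mathbb E_J[\Delta_{t-1}\mid F]\|_q\le a_l$.
* For $k<l$, the event $F\cap\{e_k<t\le e_{k+1}\}$ is a union of atoms of $\mathcal F_k$, and $J_t$ is constant on each of them. These events contribute at most
$$g_t=\sum_{k<l}a_k\Pr(e_k<t\le e_{k+1}\mid F).$$

Apply Lemma A.1 at every step, using $(x+y+z)^2\le3(x^2+y^2+z^2)$. Since $\sum_t\Pr(e_0=t\mid F)^2=r_{0,l}^2$, we obtain
$$a_l^2\le3\kappa\Big(4.1\,\pi^2r_{0,l}^2+Ta_l^2+\max_F\sum_tg_t^2\Big).$$
As $3\kappa T\le0.03$, the middle term can be absorbed into the left side.

It remains to bound $\sum_tg_t^2$ in two ways. The events defining $g_t$ are disjoint, and $e_{k+1}-e_k\le b_{k+1}$. Jensen's inequality therefore gives $\sum_tg_t^2\le\sum_{k<l}b_{k+1}a_k^2$. Also,
$$\Pr(e_k<t\le e_{k+1}\mid F)\le\sum_{s=1}^{b_{k+1}}\Pr(e_k=t-s\mid F).$$
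As a vector indexed by $t$, the right side has Euclidean norm at most $b_{k+1}r_{k,l}$. The triangle inequality gives the second bound, and (1) follows.

Finally, the output densities are $\bar Z=\mathbb E_JZ_T$ and $\bar Z'=\mathbb E_JZ'_T$. They satisfy $\|\bar Z'-\bar Z\|_q\le a_L$, and each is within $1/8$ of $1$ in $L^q$. If $\bar Z'>e^{10a_L}\bar Z$, then either $\bar Z<1/2$ or $\bar Z'-\bar Z>5a_L$. By Markov's inequality, this has reference probability at most $2\cdot4^{-q}$. By Cauchy–Schwarz,
$$\mathbb E(\bar Z'-e^{10a_L}\bar Z)_+\le\|\bar Z'-\bar Z\|_2\,\sqrt2\cdot2^{-q}\le\delta/8.$$
The other direction is symmetric. ∎

Call a layer *split* if $|V_k|$ is uniform on two consecutive integers.

**Lemma A.4.** *Let $\gamma\in(0,1]$ and $w=\sqrt\gamma/(\varepsilon_0\sqrt\lambda)\ge1$. In the setting of Lemma A.3, suppose that all $b_k\le4$ and that $\max\{T_0/2,w/\gamma\}\le L\le4T_0$. Suppose also that at least $c_0\gamma k$ of the first $k$ layers are split whenever $w/\gamma\le k\le L$. Then the outputs are $(C\pi\varepsilon_0\sqrt{\lambda/w},\ \delta/8)$-close, where $C$ depends only on $c_0>0$.*

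*Proof.* We have $T_0\asymp1/\kappa\asymp w^2/\gamma$. A sum of $N$ fair bits has collision probability $\binom{2N}N4^{-N}\le N^{-1/2}$. Thus $r_{0,k}^2\le C/\sqrt{\gamma k}$ for $k\ge w/\gamma$, and $r_{0,k}\le1$ always. It follows that
$$r_{0,L}^2\le C/w,\qquad\sum_{k<L}b_{k+1}r_{0,k}^2\le C\big(w/\gamma+\sqrt{T_0/\gamma}\big)\le Cw/\gamma.$$
Let $\Sigma=\sum_{k<L}b_{k+1}a_k^2$. By (1), $a_l^2\le13\kappa(\pi^2r_{0,l}^2+\Sigma)$. Multiplying by $b_{l+1}$ and summing over $l<L$ gives
$$\Sigma\le C\kappa\pi^2w/\gamma+13\kappa T\,\Sigma.$$
Since $13\kappa T\le0.13$, we get $\Sigma\le C\pi^2/w$. Hence $a_L^2\le C\kappa\pi^2/w$. ∎

**Lemma A.5.** *If $P,Q$ are $(\varepsilon,\delta)$-close and $f\ge0$, then $\mathbb E_Pf\le e^\varepsilon\mathbb E_Qf+\sqrt{\delta\,\mathbb E_Pf^2}$.*

*Proof.* The measure $(P-e^\varepsilon Q)_+$ is at most $P$ and has mass at most $\delta$. Apply Cauchy–Schwarz to its integral of $f$. ∎

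### A.1 Proof of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Put $\gamma=1-p$ and $w=\sqrt\gamma/(\varepsilon_0\sqrt\lambda)$. The hypothesis says that $w\ge\lambda/c$. For small $c$, this ensures that $w\ge4q$, that $T_0/2\ge w/\gamma$, and that $T_0$ exceeds a large multiple of $\lambda$.

Let $h=\lceil T_0/p\rceil$. The core consists of those clients among $j^*-h+1,\dots,j^*$ who check in. For $k\in[h]$, pair client $j^*-h+1-k$ with client $j^*+k$. All these clients exist because $v\ge2h$.

Reveal the length of the core, the number of participants in each pair, and the coins of all remaining clients. Discard the empty pairs, and let $L$ be the number that remain. The conditional schedule is layered, with a fixed prefix and suffix, and $\pi=|W|/h$. A pair with exactly one participant is a split layer.

The variables $|W|$ and $L$ are binomial, with means in $[T_0,T_0+1]$ and $[T_0,2T_0+2]$ respectively. By Chernoff bounds, except with probability $\delta/2$,
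$$|W|\le2T_0,\qquad T_0/2\le L\le4T_0.$$
In that case $\pi\le2p$, and the layered word has length at most $10T_0=1/(100\kappa)$.

Given which pairs are nonempty, they are split independently with probability $2\gamma/(1+\gamma)\ge\gamma$. Let $N_k$ count the split layers among the first $k$. Since $1-(1-e^{-1})\gamma\le e^{-\gamma/2}$, the process $\exp(\gamma k/2-N_k)$ is a supermartingale. Hence, except with probability $e^{-q}\le\delta/8$, we have $N_k\ge\gamma k/2-q$ for all $k\le L$. For $k\ge w/\gamma$, this is at least $\gamma k/4$.

Lemma A.4 now gives $\varepsilon=Cp\varepsilon_0\sqrt{\lambda/w}$, which is the stated bound. The contributions to $\delta$ sum to less than $\delta$. ∎

*Proof of Corollary 3.2 and Remark 3.* By advanced composition [9, Corollary 3.21], it suffices that each pass be $(\varepsilon/\sqrt{8K\log(2/\delta)},\ \delta/(2K))$-DP. Solve for $\varepsilon_0$ in Theorem 3.1 or Theorem 4.2. Their hypotheses only require $1/\varepsilon_0$ to exceed a constant times a power of $\log(2K/\delta)$, which the $\tilde O$ absorbs. ∎

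### A.2 Proof of Theorem 4.1

Put $w=1/(\varepsilon_0\sqrt\lambda)$, and let $C_1$ be a large constant.

**Case 1: $w\le C_1(m+\lambda)$.** It suffices to prove the bound $C\varepsilon_0\sqrt{\lambda/(m+\lambda)}$. The protocol is $\varepsilon_0$-DP, so we may assume that $m$ exceeds a large multiple of $\lambda$. We use [3, Theorem 5.1] in the following form: for $\varepsilon_0\le1$, applying $N$ adaptive $\varepsilon_0$-DP randomizers to a uniform permutation of $N$ records is $(C\varepsilon_0\sqrt{\lambda/N},\delta/2)$-DP.

Divide the target's window into intervals of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. Reveal the interval $H$ that contains her slot. At least $m/3$ other clients have windows containing $H$, and each lands in $H$ independently with probability at least $1/3$. Let $G$ consist of those who do, together with the target. Then $|G|\ge m/18$ except with probability $e^{-cm}\le\delta/2$.

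Reveal $G$, the slots of all other clients, and the multiset of slots chosen by $G$. Regard this multiset as $|G|$ tickets, numbered in slot order with ties broken at random. Reveal also which ticket or outside client the server selects in every slot. Given $G$, its members' slots are independent and uniform on $H$, so they hold the tickets in uniformly random order.

Associate with each ticket the randomizer that generates the outside updates since the previous ticket, followed by the holder's update if the ticket is selected. These randomizers are adaptive and $\varepsilon_0$-DP, and the remaining updates are post-processing. The quoted theorem completes this case.

**Case 2: $w>C_1(m+\lambda)$.** Reveal the target's slot $x$. Its single update is the core. For $1\le k\le L=\lceil T_0\rceil$, layer $k$ consists of the updates from the two *cells*
$$\{x-2k,\,x-2k+1\}\quad\text{and}\quad\{x+2k-1,\,x+2k\}.$$
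Reveal which clients land in each cell, and everything that happens outside the cells. The words of different cells are then independent. Reveal also the total length $b_k\le4$ of each layer. The result is a layered schedule of length at most $4L+1\le10T_0$.

Call a cell *free* if exactly two clients land in it and both of their windows contain it. A free cell yields one or two updates with equal probability. Thus layer $k$ is split if both of its cells are free and $b_k=3$. Let $N_k$ count such layers among the first $k$.

Each cell meets $m+1$ windows and is contained in $m-1$ of them. If $k>m$, the target's window meets neither cell of layer $k$, and no window meets both. The two cells are then free independently, each with probability at least
$$\binom{m-1}2\Big(\frac2m\Big)^2\Big(1-\frac2m\Big)^{m-1}\ge\frac4{81}.$$
Hence $\mathbb EN_k\ge2c_0k$ for $k\ge2m$, with an absolute constant $c_0>0$.

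The variable $N_k$ depends on at most $4k+m$ independent slot choices, and changing one choice changes it by at most $2$. McDiarmid's inequality gives $\Pr(N_k<c_0k)\le e^{-ck}$ for $k\ge2m$. The sum of these probabilities over $k\ge w$ is at most $\delta/2$ when $C_1$ is large. Also $L\ge w$, since $T_0\asymp w^2$. Lemma A.4, with $\gamma=1$ and $\pi\le1$, gives $\varepsilon=C\varepsilon_0\sqrt{\lambda/w}$. As $w\ge m$, this proves the theorem. ∎

### A.3 Proof of Theorem 4.2

Let $B=2^L$ be the largest power of two that is at most $2^{-16}\gamma/\kappa$. The hypothesis ensures that $L\ge0$. The word of a group of $2^l$ clients has deterministic length, and its number of inserted dummies is
$$\sum_{k=1}^l2^{l-k}(u_k-1)\le\frac\gamma4\,2^l\sum_{k\le l}2^{(k-L)/2}\le\gamma2^l.$$
Including virtual clients, the protocol thus performs at most $\gamma n+2B\le\gamma n+\varepsilon_0^{-2}$ dummy updates.

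Reveal all blocks except the target's. Her block is layered, and she alone forms the core. Layer $l$ consists of the padding of her level-$l$ group and the word of the half of that group which does not contain her. The block has length at most $2B\le1/(100\kappa)$, and $b_l\le2^{l+1}$. Since $|V_l|$ is uniform on $u_l$ values, $r_{k,l}^2\le1/u_l$ for $k<l$. Also $r_{0,0}=u_0=1$. So (1) gives
$$a_l^2\le\frac{13\kappa}{u_l}\Big(1+\Big(\sum_{k<l}2^{k+2}a_k\Big)^2\Big).$$

We prove by induction that $a_l\le6\sqrt{\kappa/u_l}$. Assume this for all $k<l$. Since $u_k\ge\frac\gamma42^{3k/2}B^{-1/2}$,
$$\sum_{k<l}2^{k+2}a_k\le48\sqrt{\kappa/\gamma}\;B^{1/4}\sum_{k<L}2^{k/4}\le256\sqrt{\kappa B/\gamma}\le1.$$
Therefore $a_l^2\le26\kappa/u_l$, which completes the induction. Finally, $u_L\ge\gamma B/4$ and $B\ge2^{-17}\gamma/\kappa$, so $10a_L\le C\kappa/\gamma$. ∎

### A.4 Proof of Proposition 3.4 and Theorem 3.3

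Let $\beta=\tanh(\varepsilon_0/2)\asymp\varepsilon_0$. Each update is a sign $y_i\in\{\pm1\}$ with mean $\beta\phi$, where the *signal* $\phi\in[-1,1]$ depends on the record and the history. Every such randomizer is $\varepsilon_0$-DP. Dummies have signal $0$. For $s\in[0,1]$ we will use
$$\mathbb E(1+sy_i)=1+s\beta\phi,\qquad\mathbb E(1+sy_i)^2=1+s^2+2s\beta\phi.\tag{3}$$

*Proof of Proposition 3.4.* On $D$, all signals are $0$. On $D'$, client $m$ has signal $1$. Given that she checks in, she has at most one competitor in expectation. By Jensen's inequality, she is therefore served with probability at least $p/2$.

Let $f=\prod(1+sy_i)$ over her $m$ slots, with $s=\min\{1,\sqrt{\lambda/(4m)}\}$. By (3), $\mathbb E_Df=1$, $\mathbb E_{D'}f\ge1+p\beta s/2$ and $\mathbb E_{D'}f^2\le2e^{\lambda/4}$. Lemma A.5 gives $e^\varepsilon\ge1+p\beta s/2-2\delta^{3/8}$. Under the hypothesis, $2\delta^{3/8}\le p\beta s/4$. ∎

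*Proof of Theorem 3.3.* Put $\gamma=1-p$, $\sigma=\sqrt\gamma/p$ and $w=\sqrt\gamma/(\varepsilon_0\sqrt\lambda)$. For small $c$, the hypotheses make $\lambda$ and $w/\lambda$ as large as we need. Real client $j$ holds the record $j$.

We first let the line of clients continue forever to the right. Write $J_i$ for the index of the $i$-th participant, whether real or virtual. The increments of $J_i$ are independent geometric variables with mean $1/p$ and variance $\sigma^2$. The attack has three phases.

**Phase 1: tracking.** Let $\theta_1=0$ and $\theta_{i+1}=\theta_i+1/p+\sigma y_i$. At update $i$, real client $j$ has signal $\operatorname{sign}(j-\theta_i)$. Consider running this rule forever, and put $x_i=J_i-\theta_i$. For $i>v$ the participant is real, so
$$\mathbb Ex_{i+1}^2=\mathbb Ex_i^2-2\sigma\beta\,\mathbb E|x_i|+2\sigma^2.$$
Let $N\to\infty$ with all other parameters fixed. Then $\mathbb Ex_N^2=O(N)$ and $\sum_{i\le N}\mathbb E|x_i|\le N\sigma/\beta+O(1)$. In particular, $\theta_N/N\to1/p$ in probability.

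The steps of $\theta$ lie in $[1/p-\sigma,\,2/p]$, and $1/p-\sigma>0$. Let $i(u)=\min\{i:\theta_i\ge u\}$. Each index equals $i(u)$ on a set of $u>0$ of length at most $2/p$. Averaging over $u\in[N/(4p),N/(2p)]$ for large $N$, we find a $u$ with
$$\mathbb E\big[|x_{i(u)}|\,\mathbf 1\{i(u)\le N\}\big]\le9\sigma/\beta,\qquad\Pr(i(u)>N)\le1/4,\qquad i(u)>v.$$
Use the rule of Phase 1 only before update $i_0=i(u)$. Since $\beta\le\sqrt\gamma$, we have $2/p\le2\sigma/\beta$. Markov's inequality then gives
$$\Pr\big(|J_{i_0}-u|\le38\sigma/\beta\big)\ge1/2.\tag{4}$$
The index $i_0$ is bounded and is determined by the updates before it. Hence $X_t=J_{i_0+t}-t/p$ is a random walk whose increments are centered, have variance $\sigma^2$, and are independent of $X_0$ and of Phase 1.

**Phase 2: sharpening.** We choose deterministic intervals $Q_t$ and numbers $s_t\in[0,1]$. At update $i_0+t$, client $j$ has signal $\mathbf 1\{j-t/p\in Q_t\}$, and the test function $f$ receives the factor $1+s_ty_{i_0+t}$. Given the schedule and Phase 1, the product of the first $t$ factors has mean
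$$G_t=\prod_{t'<t}\big(1+\beta s_{t'}\mathbf 1\{X_{t'}\in Q_{t'}\}\big).$$
Let $\nu_t$ be the law of $X_t$ after reweighting by $G_t/\mathbb EG_t$. Then
$$\mathbb EG_{t+1}/\mathbb EG_t=1+\beta s_t\,\nu_t(Q_t).\tag{5}$$
Say that time $t$ has *scale* $S$ if $\nu_t$ gives mass at least $1/2$ to some interval of length $16\sigma\sqrt S$.

Suppose that time $t_0$ has integer scale $S\ge\max\{32,8/\beta\}$. We claim that scale $S/4$ can be reached in fewer than $S$ further steps. Some interval of length $4\sigma\sqrt S$ has $\nu_{t_0}$-mass at least $1/8$. Extend it by $2\sigma\sqrt S$ on each side to obtain an interval $Q$ of length $16\sigma\sqrt{S/4}$. Consider using $Q_t=Q$ and $s_t=8/(\beta S)$ for $S$ steps. By Kolmogorov's inequality, with probability at least $3/4$ the walk stays within $2\sigma\sqrt S$ of $X_{t_0}$ throughout these steps. Hence
$$\mathbb EG_{t_0+S}/\mathbb EG_{t_0}\ge\tfrac3{32}(1+8/S)^S\ge\tfrac3{32}e^7>e^4.$$
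By (5), this is impossible if $\nu_t(Q)<1/2$ at every step. Stopping at the first $t$ with $\nu_t(Q)\ge1/2$ proves the claim. This time is deterministic.

Let $S_*=\lceil5000/(\beta^2\lambda)\rceil$. Our hypotheses give $\max\{32,8/\beta\}\le S_*\le\beta^{-2}$. By (4), time $0$ has a scale of the form $4^RS_*$ in $[23/\beta^2,\,92/\beta^2)$. Apply the claim $R$ times, reaching scale $S_*$ at a time $t_1$. The stage that starts at scale $S$ contributes at most $64/(\beta^2S)+16\le1600/(\beta^2S)$ to $\sum_t(s_t^2+2\beta s_t)$. Summing over $S=4S_*,16S_*,\dots$ gives
$$\sum_{t<t_1}(s_t^2+2\beta s_t)\le\lambda/8.\tag{6}$$

**Phase 3: reading.** Under the reweighted law, $J_{i_0+t_1}$ lies with probability at least $1/2$ in a fixed closed interval of length $w'/p$, where $w'=16\sqrt{\gamma S_*}\asymp w$. Let $j^*$ be the first integer to the right of this interval.

Given that $J_{i_0+t_1}$ lies in the interval, the expected number of participants strictly between it and $j^*$ is at most $w'$. Independently, $j^*$ checks in with probability $p$. So with reweighted probability $\rho\ge p/4$, she is served among the $M=\lfloor2w'\rfloor+1$ updates that follow update $i_0+t_1$.

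On $D$, all signals from update $i_0+t_1$ onward are $0$. On $D'$, the target holds a marked copy of her record. It behaves like the original before that update and has signal $1$ from then on. Multiply $f$ by $\prod(1+sy_i)$ over the $M$ updates, with $s=\sqrt{\lambda/(8M)}\le1$. By (3) and (6),
$$\mathbb E_Df=\mathbb EG_{t_1}\ge1,\qquad\mathbb E_{D'}f=(1+\rho\beta s)\,\mathbb E_Df,\qquad\mathbb E_{D'}f^2\le2e^{\lambda/4}.$$

The function $f$ depends on a bounded number of initial updates. For large $n$, these all come from clients of index at most $n$, except with probability $\delta/4$. We may assume $\varepsilon\le1$. If the finite protocol is $(\varepsilon,\delta)$-DP, then these initial updates on the infinite line are $(\varepsilon,2\delta)$-close. Lemma A.5 yields
$$e^\varepsilon\ge1+p\beta s/4-2\delta^{3/8}.$$
Here $p\beta s\asymp p\varepsilon_0\sqrt{\lambda/w}\ge p\varepsilon_0^{3/2}$, whereas $\delta^{3/8}\le(p\varepsilon_0)^{15/8}$. Since $\varepsilon_0$ is small, the last term is negligible. Thus $\varepsilon\ge cp\varepsilon_0\sqrt{\lambda/w}$, as claimed. ∎

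### A.5 Proof of Theorem 5.1

Let $\beta=\tanh(\varepsilon_0/4)$. Each update is a pair $(z_i,y_i)$ of independent signs with means in $[-\beta,\beta]$, so it is $\varepsilon_0$-DP. Dummies have both means equal to zero. Put $\alpha=1/24$, $\xi=\alpha\beta$ and $k=\lceil6/\xi^2\rceil$. The hypotheses ensure that $n\ge8k$ and that $\lambda$ is as large as we need.

**Step 1: a dense neighborhood.** Insert the unserved clients into the schedule in their proper order. The extended word has length $N$ with $\mathbb EN\le3n$. Call a served client *good* if served clients make up at least an $\alpha$ fraction of every interval of the extended word that contains her.

The other served clients are covered by intervals that violate this condition. A minimal subcover covers each letter at most twice, so there are at most $2\alpha N$ such clients. The expected number of good clients is therefore at least $n/4$. Hence some $j_0\le n-k$ is good with probability at least $1/8$.

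Suppose that $j_0$ is good and is served at update $\tau$. Then real clients make up at least an $\alpha$ fraction of every interval of updates containing $\tau$. Moreover, at least $\alpha k$ clients of $[j_0,j_0+k)$ are served at updates in $[\tau,\tau+k)$.

**Step 2: coarse synchronization.** Give $z_i$ mean $\beta$ for clients $j\le j_0$, and mean $-\beta$ for clients $j>j_0$. Let $\hat t$ be the first maximizer of $S_t=\sum_{i\le t}z_i$.

Fix a schedule in which $j_0$ is good. Then $\mathbb E(S_t-S_\tau)\le\beta-\xi|t-\tau|$. On either side of $\tau$, let $M_d$ be the centered value of $S_t-S_\tau$ at distance $d$. By Hoeffding's lemma, $\exp(\xi M_d-\xi^2d/2)$ is a supermartingale. So with probability at least $1-2e^{-2}>1/2$, we have $M_d<\xi d/2+2/\xi$ for all $d$ on both sides. On this event, $S_t\ge S_\tau$ forces $|t-\tau|\le k$.

Consequently, the event $G$ that $j_0$ is good and $|\hat t-\tau|\le k$ has probability at least $1/16$. Let $P=4k+1$. The residue classes of $\hat t$ modulo $P$ on which $G$ has conditional probability below $1/32$ contribute at most $1/32$ to $\Pr(G)$. Hence there is a residue $t_0$ such that the event $E=\{\hat t\equiv t_0\bmod P\}$ satisfies
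$$\Pr(E)\ge1/(32P),\qquad\Pr(G\mid E)\ge1/32.$$
Define the random set
$$\Gamma=\{(j-j_0,\ i-\hat t):\ J_i=j\in[j_0,j_0+k),\ |i-\hat t|\le2k\}.$$
By Step 1, $\mathbb E[\,|\Gamma|\mid E\,]\ge\alpha k/32$. Since the schedule is in-order, the points of $\Gamma$ increase in both coordinates.

**Step 3: sharpening.** A *box of size $h$* is a set $\{(a,b):a+b\in I,\ b-a\in I'\}$, where $I$ and $I'$ are half-open intervals of lengths $h$ and $2h$. For integer $h$, its projection on either axis contains at most $2h$ integers. The *density* of such a box $Q$ is $\rho(Q)=|\Gamma\cap Q|/h$.

A box has six *children* of size $h/2$. They are formed from the two halves of $I$ and the three subintervals of $I'$ of length $h$ at offsets $0$, $h/2$ and $h$. Along $\Gamma$, the quantity $b-a$ changes by no more than $a+b$ does. So the points of $\Gamma\cap Q$ over either half of $I$ lie in a single child. For every realization of $\Gamma$, some child therefore has density at least $\rho(Q)$.

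Put $\mu=\alpha/320$, $A=24/\mu$ and $A_r=2^{r/4}A$. Let $h_r=2^rh_0$, where $h_0=\lceil C_2/(\beta^2\lambda)\rceil$ and $C_2$ is a large constant. Since $\lambda$ is large, $h_0\le k$. Choose $R\ge1$ with $5k\le h_R<10k$. There is a fixed box $Q_R$ of size $h_R$ that always contains $\Gamma$. If $\nu_R$ is the law of $\Gamma$ given $E$, then $\mathbb E_{\nu_R}\rho(Q_R)\ge\mu$.

We now define $Q_r$ and $\nu_r$ for $r=R-1,\dots,0$, writing $m_r=\mathbb E_{\nu_r}\rho(Q_r)$. The sum of $e^{A_r\rho(Q)}$ over the children $Q$ of $Q_{r+1}$ is at least $e^{A_r\rho(Q_{r+1})}$. By Jensen's inequality, some fixed child $Q_r$ satisfies
$$\mathbb E_{\nu_{r+1}}e^{A_r\rho(Q_r)}\ge\tfrac16e^{A_rm_{r+1}}.$$
Let $\nu_r$ be $\nu_{r+1}$ reweighted in proportion to $e^{A_r\rho(Q_r)}$. Convexity of the logarithmic moment generating function gives
$$m_r\ge A_r^{-1}\log\mathbb E_{\nu_{r+1}}e^{A_r\rho(Q_r)}\ge m_{r+1}-A_r^{-1}\log6.$$
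Summing over $r$, we get $m_0\ge\mu-12/A=\mu/2$. The box $Q_0$ involves at most $2h_0$ clients. Hence some client $j^*$ contributes a point of $\Gamma\cap Q_0$ with $\nu_0$-probability at least $\mu/4$.

**Step 4: the test.** Let $\Phi=\sum_{r<R}(A_r/h_r)\mathbf 1_{Q_r}$. Then $\nu_0$ is $\nu_R$ reweighted in proportion to $\exp\sum_{x\in\Gamma}\Phi(x)$. For integers $|b|\le2k$, put $s_b=(2/\beta)\max_a\Phi(a,b)$. We have $\Phi\le3A/h_0$. For large $C_2$, the assumption $\varepsilon_0\lambda\le1$ thus gives $\Phi\le1$ and $s_b\le1$. Furthermore,
$$\Big(\sum_bs_b^2\Big)^{1/2}\le\frac2\beta\sum_r\frac{A_r}{h_r}\sqrt{2h_r}\le\frac{18A}{\beta\sqrt{h_0}}\le\sqrt{\lambda/8}.$$

At update $i$, let $b\in[-2k,2k]$ be congruent to $i-t_0$ modulo $P$. On $D$, a client $j\in[j_0,j_0+k)$ gives $y_i$ the mean
$$\big(e^{\Phi(j-j_0,b)}-1\big)/s_b\in[0,\beta],$$
interpreted as $0$ if $s_b=0$. All other clients give it mean $0$. On $D'$, client $j^*$ holds a marked record for which $y_i$ has mean $0$ and the law of $z_i$ is unchanged. These randomizers are non-adaptive.

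Let $f=\mathbf 1_E\prod_{|b|\le2k}(1+s_by_{\hat t+b})$, omitting indices that fall outside the transcript. Given the schedule and all the $z_i$, the mean of $f$ on $D$ is $\mathbf 1_E\exp\sum_{x\in\Gamma}\Phi(x)$. On $D'$, the term of $j^*$ is removed from this sum. Therefore
$$\mathbb E_Df\ge\frac1{32P},\qquad\frac{\mathbb E_{D'}f}{\mathbb E_Df}\le1-\frac\mu4\big(1-e^{-A/h_0}\big)\le1-\frac3{h_0}.$$
By (3), $\mathbb E_Df^2\le\exp(2\sum_bs_b^2+\beta^2P)$. This is at most $e^{\lambda/2}$, because $\beta^2P=O(1)$ and $\lambda$ is large. Lemma A.5 now gives
$$1\le e^\varepsilon(1-3/h_0)+32P\,\delta^{1/4}.$$
Since $Ph_0=O(\varepsilon_0^{-4})$ and $\delta\le c\varepsilon_0^{16}$, the last term is at most $1/h_0$. It follows that $e^\varepsilon\ge1+2/h_0$, and so $\varepsilon\ge1/h_0\ge c\,\varepsilon_0^2\lambda$. ∎
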